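# Quantiles are the only robust equivariant regression targets that can be estimated from their own smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g(x)$ be a location functional of the conditional distribution of a real response, given a possibly functional covariate without atoms. Suppose that the functional is location-scale equivariant and continuous in total variation. We prove that a Hölder condition on $g$ alone permits estimation that is consistent uniformly over the model if and only if the functional is a quantile. For fractal-type covariates and Hölder exponents at most one, we then measure the effect of the smoothness of the conditional distribution. Every other locally Lipschitz functional of this kind obeys one and the same minimax lower bound. The Hodges–Lehmann functional attains it. So do all smooth functionals, if the covariate law is known or the conditional distribution is not too rough. An example shows that the threshold in this last condition is sharp.

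*MSC:* 62G35, 62G08, 62C20

*Keywords:* Functional data; Equivariance; Convex level sets; Minimax rates; Robust estimation

## 1. Introduction

Regression analysis summarizes the conditional distribution $F_x$ of a response $Y$, given $X=x$, by a measure of location $g(x)=T(F_x)$. Outliers call for a robust functional $T$, and an unknown scale calls for an equivariant one. Boente and Fraiman (1989) met both demands with local M-functionals standardized by a preliminary scale. Boente and Vahnovan (2015) obtained uniform convergence rates for these when $X$ is functional. Their rates rest either on a Hölder condition on the whole distribution $F_x$, or on Hölder location and scale functions in a model with symmetric errors.

The conditional mean needs neither symmetry nor regularity of $x\mapsto F_x$: smoothness of the regression function is enough. Since contamination is rarely symmetric, it is natural to ask which robust equivariant functionals share this property, and what is lost with the others.

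We answer the first question completely for functionals that are continuous in total variation. Only quantiles have the property. For any other functional, no estimator is uniformly consistent, even when $g$ is known to be constant. This holds for every covariate law without atoms.

For the second question we consider covariates whose small ball probabilities have order $h^\kappa$. Let $g$ have Hölder exponent $\beta\le1$ and let $x\mapsto F_x$ have exponent $\gamma\le\beta$. There are two thresholds, $\gamma^*=\kappa\beta/(4\beta+2\kappa)$ and $\gamma^*/3$.

- Below $\gamma^*$, every locally Lipschitz robust equivariant functional other than a quantile loses a power of $n$. The lower bound is the same for all of them.
- The Hodges–Lehmann functional attains this bound. So does every smooth functional, if the covariate law is known or if $\gamma\ge\gamma^*/3$.
- Below $\gamma^*/3$, not knowing the covariate law can cost a further power of $n$. This happens for smoothly trimmed means.

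Convexity of level sets is central to the theory of elicitable functionals; see Gneiting (2011) and, for a related role in calibration, Noarov and Roth (2023). Our separation argument follows the approach of Weber (2006) and Steinwart et al. (2014). The closest characterization is that of Bellini and Bignozzi (2015), for monotone homogeneous risk measures. We assume no monotonicity.

The exponent in our general lower bound was found for the variance function on the line by Shen et al. (2020), and for conditional treatment effects by Kennedy et al. (2024). Aronow and Lopatto (2026) and Dobriban et al. (2026) study a constant variance under rough designs. These works concern particular functionals. Our bound holds for any Lipschitz functional with a curved level set, and the second threshold comes from terms of third order. We borrow higher-order corrections from Birgé and Massart (1995), Kerkyacharian and Picard (1996) and Robins et al. (2008). Treating nearby covariates as replicates also appears in Frongillo et al. (2019).

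Section 2 fixes the notation, Section 3 describes the functionals and estimators, and Section 4 states the results. All proofs are in Appendix A.

## 2. Basic definitions and notation

The observations $(Y_i,X_i)$, $1\le i\le n$, are independent copies of $(Y,X)\in\mathbb R\times\mathcal H$. Here $(\mathcal H,d)$ is a separable metric space; in a semi-metric space, identify points at distance zero. The law $\mu$ of $X$ is called the design. The loss is $\|\widehat g-g\|_S=\sup_{x\in S}|\widehat g(x)-g(x)|$ for a compact set $S$. Estimators may be randomized.

Let $\mathcal D$ be the set of distributions on $\mathbb R$ with a continuous positive density. We identify a distribution with its distribution function or its density. We write $\|\cdot\|_1$ for the total variation norm and $\|\cdot\|_\infty$ for the Kolmogorov norm. Topological terms in $\mathcal D$ refer to $\|\cdot\|_1$. We say that $T$ *is a quantile near* $F_0$ if, for some $\tau\in(0,1)$, it equals the $\tau$-quantile on a neighbourhood of $F_0$.

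Fix $L>0$ and $0<\gamma\le\beta\le1$. For a set $\mathcal K$ of distributions, let $\mathcal P_\beta(\mathcal K)$ consist of the Markov kernels $x\mapsto F_x\in\mathcal K$ for which $g(x)=T(F_x)$ satisfies
$$|g(x)-g(x')|\le L\,d(x,x')^\beta .$$
The subclass $\mathcal P_{\beta,\gamma}(\mathcal K)$ requires in addition that $\|F_x-F_{x'}\|_1\le L\,d(x,x')^\gamma$.

A rate $a_n$ is *attained* on a class if some estimator satisfies $\sup\mathbb P(\|\widehat g-g\|_S>Ca_n)\le n^{-2}$ for large $n$. This implies almost complete convergence. It is a *lower bound* if $\inf_{\widehat g}\sup\mathbb P(\|\widehat g-g\|_S\ge ca_n)\ge1/3$ for large $n$. It is the *minimax rate* if both hold. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

For rates we assume that $S=\mathcal H$ and that the design is of fractal type (Ferraty and Vieu, 2006):
$$c_0h^\kappa\le\mu(B(x,h))\le C_0h^\kappa,\qquad x\in S,\ 0<h\le1. \tag{1}$$
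An estimator for an *unknown design* must work for all $\mu$ on $S$ satisfying (1) with given constants. Put $D=2+\kappa/\beta$ and $\gamma^*=\kappa/(2D)$, and define
$$r_n=\Big(\frac{\log n}{n}\Big)^{1/D},\qquad \epsilon_n=r_n\vee\Big(\frac{\log n}{n^2}\Big)^{1/(D+\kappa/(2\gamma))},\qquad \widetilde\epsilon_n=\epsilon_n\vee\Big(\frac{\log n}{n^5}\Big)^{1/(D+3\kappa/(2\gamma))}.$$
The usual rate is $r_n$. The rate $\epsilon_n$ is polynomially slower than $r_n$ exactly when $\gamma<\gamma^*$. For large $n$, $\widetilde\epsilon_n=\epsilon_n$ when $\gamma\ge\gamma^*/3$.

## 3. The functionals and their estimators

Besides quantiles, three examples will be used.

- The *M-functional* of Boente and Vahnovan (2015) solves $\int\psi((y-T)/\mathrm{MAD}(F))\,dF(y)=0$. The score $\psi$ is odd, bounded, strictly increasing and $C^1$, with $\psi'(u)$ and $u\psi'(u)$ bounded.
- The *Hodges–Lehmann functional* is the median of $(Y+Y')/2$, for independent $Y,Y'\sim F$.
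- A *smoothly trimmed mean* is $\int_0^1J(u)F^{-1}(u)\,du$, where $J$ is a $C^\infty$ density with compact support in $(0,1)$.

We call $T$ *smooth on* $\mathcal K$ if it is defined and bounded on $\mathcal U=\{G:\inf_{F\in\mathcal K}\|G-F\|_\infty<\varrho\}$ for some $\varrho>0$, and for all $F,G\in\mathcal U$
$$\Big|T(F)-T(G)-\sum_{k=1}^3T_k^G[F-G,\dots,F-G]\Big|\le C\|F-G\|_\infty^4. \tag{2}$$
Here $T^G_k$ is a symmetric $k$-linear form on signed measures of mass zero. It is given by integration against a bounded measurable kernel, and $|T_k^G[\nu_1,\dots,\nu_k]|\le C\prod_j\|\nu_j\|_\infty$.

We now define estimators for a design satisfying (1). Given a target accuracy $\epsilon\ge r_n$, put $\rho=(\log n/n)^{\gamma/(2\gamma+\kappa)}$ and
$$h=\epsilon^{1/\beta},\qquad\delta_0=\rho^{1/\gamma},\qquad\delta_1=n^{-1/\kappa},\qquad\delta_2=\delta_1\wedge\epsilon^{1/(2\gamma)}.$$
A further scale $\delta_3\in[\delta_2,\delta_1]$ is specified where needed. Then $\delta_2\le\delta_3\le\delta_1\le\delta_0\le h$. Take nested partitions of $S$ at these scales, such that cells at scale $r$ have diameter at most $Cr$ and mass of order $r^\kappa$ (Lemma A.3). Cells at scale $h$ are called windows. Each estimator is constant on each window $A$.

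Split the sample into three equal parts. From the first, compute the empirical distribution $G_x$ of the responses in the $\delta_0$-cell containing $x$. From each other part keep an independent Poisson number of observations, with mean $n/6$. Call these samples I and II. Whenever a step is undefined, set the estimator to zero.

**(a) Quantiles.** Take $\epsilon=r_n$ and use the sample quantile of all responses in $A$.

**(b) Hodges–Lehmann.** Take $\epsilon=\epsilon_n$. In each $\delta_2$-cell of $A$ with at least two points of sample I, average the first two responses. Use the median of these averages.

**(c) Smooth $T$, known design.** Take $\epsilon=\epsilon_n$ and $\delta_3=(\delta_1\delta_2)^{1/2}$. For a $\delta_k$-cell $Q$, let $N_Q$ be its count in sample I and let $G$ be its pilot. Put $E_j=\Delta_{Y_j}-G$, where $\Delta_{Y_j}$ is the point mass at the $j$th response in $Q$. Use
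$$\int_AT(G_x)\frac{\mu(dx)}{\mu(A)}+\sum_{k=1}^3\ \sum_{\delta_k\text{-cells }Q\subset A}\frac{\mu(Q)}{\mu(A)}\,\frac{\mathbb I\{N_Q\ge k\}}{\mathbb P(N_Q\ge k)}\,T_k^G[E_1,\dots,E_k]. \tag{3}$$

**(d) Smooth $T$, unknown design.** Take $\epsilon=\widetilde\epsilon_n$ and $\delta_3=\delta_1\wedge\epsilon^{1/(3\gamma)}$. A $\delta_3$-cell is *active* if one of its $\delta_2$-cells contains two points of sample I and it contains three points of sample II. Form $E_1,E_2$ from the first two points in the first such subcell, and $E_3,E_4,E_5$ from the first three points of sample II. Average, over the active cells of $A$, the quantities
$$Z=T(G)+T_1^G[E_1]+T_2^G[E_1,E_2]+3T_3^G[E_1,E_2,E_3]-3T_3^G[E_1,E_3,E_4]+T_3^G[E_3,E_4,E_5]. \tag{4}$$

## 4. Main results

The following assumptions are used.

**A1.** The design has no atoms, and $S$ is a nonempty compact subset of its support.

**A2.** The space $S=\mathcal H$ is compact and (1) holds.

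**A3.** The functional $T:\mathcal D\to\mathbb R$ is continuous in total variation.

**A4.** If $Y\sim F\in\mathcal D$, $a>0$ and $b\in\mathbb R$, then $T$ takes the value $aT(F)+b$ at the law of $aY+b$.

**A5.** For each $f\in\mathcal D$, $T$ is Lipschitz near $f$ for the norm $\|v\|_f=\sup_y|v(y)|/f(y)$.

Assumption A3 is weaker than the weak continuity usually required for qualitative robustness. Section 4.3 checks A3 to A5 for the examples.

### 4.1. Uniform consistency

**Theorem 4.1.** *Under A1 and A3, the following are equivalent.*

*(i) For every compact convex $\mathcal K\subset\mathcal D$ there are estimators with $\sup_{\mathcal P_\beta(\mathcal K)}\mathbb P(\|\widehat g-g\|_S>\epsilon)\to0$ for all $\epsilon>0$.*

*(ii) Every level set of $T$ in $\mathcal D$ is convex.*

*If A4 also holds, they are equivalent to:*

*(iii) $T$ is the $\tau$-quantile on $\mathcal D$, for some $\tau\in(0,1)$.*

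If $T$ is also equivariant under $Y\mapsto-Y$, only the median remains. The next result shows that the failure occurs arbitrarily close to a central model, such as the normal one.

**Theorem 4.2.** *Assume A1, A3 and A4, and suppose that $T$ is not a quantile near $F_0\in\mathcal D$. For every neighbourhood $\mathcal N$ of $F_0$ there is $c>0$ such that, for every $n$, every $x_0\in S$ and every estimator,*
$$\sup\mathbb P\big(|\widehat g(x_0)-g(x_0)|\ge c\big)\ge1/2 .$$
*The supremum is over the continuous kernels $x\mapsto F_x\in\mathcal N$ for which $g$ is constant.*

### 4.2. Uniform convergence rates

A *regular plane* is a family $f_{s,r}=f+sv+rw\in\mathcal D$, $|s|,|r|\le\eta$, with two properties:

- the ratios $v/f$ and $w/f$ are bounded, and $f_{s,r}\ge f/2$;
- the function $t(s,r)=T(f_{s,r})$ is Lipschitz, and $t(s,r')-t(s,r)\ge c(r'-r)$ for $r'>r$.

The plane is *curved* if the level curve of $t$ through the origin is not straight in any neighbourhood of the origin.

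**Theorem 4.3.** *Assume A2.*

*(a) If $\mathcal K$ contains a curved plane, then $\epsilon_n$ is a lower bound on $\mathcal P_{\beta,\gamma}(\mathcal K)$, even when the design is known. If it contains a regular plane, then $r_n$ is a lower bound.*

*(b) If A3 to A5 hold and $T$ is not a quantile near $F_0\in\mathcal D$, then every neighbourhood of $F_0$ contains a curved plane.*

For a quantile, let $\mathcal K_c$ consist of the $F\in\mathcal D$ whose density is at least $c$ on $[T(F)-c,T(F)+c]$. For the Hodges–Lehmann functional, impose the same condition on the density of $(Y+Y')/2$.

**Theorem 4.4.** *Assume A2. The estimators (a) to (d) of Section 3 have the following properties.*

*(a) For a quantile, $r_n$ is attained on $\mathcal P_\beta(\mathcal K_c)$ with unknown design.*

*(b) For the Hodges–Lehmann functional, $\epsilon_n$ is attained on $\mathcal P_{\beta,\gamma}(\mathcal K_c)$ with unknown design.*

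*(c) If $T$ is smooth on $\mathcal K$, then $\epsilon_n$ is attained on $\mathcal P_{\beta,\gamma}(\mathcal K)$ with known design.*

*(d) If $T$ is smooth on $\mathcal K$, then $\widetilde\epsilon_n$ is attained on $\mathcal P_{\beta,\gamma}(\mathcal K)$ with unknown design.*

Part (a) is classical in substance (see Chaudhuri, 1991) and is included for comparison.

**Corollary 4.5.** *Assume A2. For small $c$, the minimax rate on $\mathcal P_{\beta,\gamma}(\mathcal K_c)$ is $r_n$ for a quantile and $\epsilon_n$ for the Hodges–Lehmann functional, whether or not the design is known.*

*Let $T$ satisfy A3 to A5 and be smooth on a set $\mathcal K$ that contains a neighbourhood in $\mathcal D$ of some $F_0$. Then the minimax rate on $\mathcal P_{\beta,\gamma}(\mathcal K)$ is $\epsilon_n$, provided that the design is known or $\gamma\ge\gamma^*/3$.*

The last proviso cannot be removed in general. Say that $T$ has a *cubic point* in $\mathcal K$ if there are densities $f_{s,r}=f+s_1v_1+s_2v_2+rw\in\mathcal K\cap\mathcal D$, for small $(s,r)\in\mathbb R^2\times\mathbb R$, with three properties:

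- the ratios $v_1/f$, $v_2/f$ and $w/f$ are bounded;
- the function $t(s,r)=T(f_{s,r})$ is $C^4$, with $\partial_rt(0,0)\ne0$;
- the solution $r=R(s,\theta)$ of $t(s,r)=t(0,0)+\theta$ satisfies
$$R(s,0)=R_2(s)+R_3(s)+O(|s|^4),$$
where $R_2$ is a nonzero quadratic form and $R_3$ is a cubic form not divisible by $R_2$.

Let $\mu_0$ be the law of the random curve $\sum_{m\ge1}\pm2^{-m/\kappa}e_m$, with independent fair signs and an orthonormal sequence $(e_m)$ in $L^2(0,1)$. It satisfies A2 on its support $S$.

**Theorem 4.6.** *Suppose that $T$ has a cubic point in $\mathcal K$ and that $\gamma<\gamma^*/3$. If the design is known only to have a density between $1/6$ and $6$ with respect to $\mu_0$, then*
$$n^{-3/(D+5\kappa/(6\gamma))}$$
*is a lower bound on $\mathcal P_{\beta,\gamma}(\mathcal K)$. This rate is polynomially slower than $\epsilon_n$. Every smoothly trimmed mean has a cubic point in every nonempty open subset of $\mathcal D$.*

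### 4.3. Comments on the assumptions

**(i) The examples satisfy A3 to A5.** Equivariance is immediate. Quantiles, the MAD and the Hodges–Lehmann functional solve strictly monotone equations that are Lipschitz in $F$. On $\{p\ge f/2\}$ the slopes of these equations are locally bounded away from zero. This gives continuity and the Lipschitz property in A5. The same argument then applies to the M-functional, whose equation is locally Lipschitz in the scale. Trimmed means are covered by (ii).

Moving a little mass outwards in the far right tail changes the M-functional and the Hodges–Lehmann functional, but leaves a given quantile fixed. So neither is a quantile near any $F_0$. In particular, Theorems 4.2 and 4.3 apply to the target of Boente and Vahnovan (2015). On symmetric laws that target equals the median, which explains why symmetry removes the difficulty.

**(ii) Smooth functionals.** For a smoothly trimmed mean, put $\mathcal J(u)=\int_0^uJ$. Then
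$$T(F)-T(G)=-\int\{\mathcal J(F(y))-\mathcal J(G(y))\}\,dy. \tag{5}$$
Suppose that $J$ vanishes outside $[2\alpha,1-2\alpha]$. Taylor's formula in (5) shows that $T$ is smooth on $\{F:F(-M)\le\alpha,\ F(M)\ge1-\alpha\}$ for every $M$. No moments or densities are needed.

Next take $\psi=\tanh$, and as scale the difference of two such functionals with weights supported in $(1/2,1)$ and $(0,1/2)$. By the implicit function theorem, the resulting M-functional is smooth on a Kolmogorov ball around any $F_0\in\mathcal D$.

**(iii) Scope.** Theorems 4.1 and 4.2 cover nondegenerate Gaussian covariates, with $S$ the Cameron–Martin ball for instance. The rate theorems need A2, and the estimators use $\beta$, $\gamma$ and $\kappa$. Theorems 4.3(a) and 4.4(c,d) and the lower bound of Theorem 4.6 do not use equivariance.

Two questions remain open. For the M-functional with MAD scale we prove only lower bounds. For an unknown design and $\gamma<\gamma^*/3$, the exponents in Theorems 4.4(d) and 4.6 do not match.

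## Appendix A

Say that $T$ has the *betweenness property* on a convex set if its value at any point of a segment lies between its values at the endpoints. Under A3 this is equivalent to convexity of the level sets. Indeed, if it fails, the intermediate value theorem gives a segment $G_\lambda=(1-\lambda)G_0+\lambda G_1$ and $\lambda_0\in(0,1)$ with
$$T(G_0)=T(G_1)=\theta_0\ne\theta_1=T(G_{\lambda_0}). \tag{A.1}$$

**Lemma A.1.** *Under A3 and A4, if $T$ has the betweenness property on a ball around $F_0\in\mathcal D$, then it is a quantile near $F_0$.*

**Proof.** Translate so that $T(F_0)=0$. Let $\mathcal N_r$ be the given open ball, of radius $r$. Let $V$ be the space of continuous integrable functions, with the $L^1$ norm. The cones
$$\mathcal C_+=\{cf:c>0,\ f\in\mathcal N_r,\ T(f)\ge0\},\qquad\mathcal C_-=\{cf:c>0,\ f\in\mathcal N_r,\ T(f)<0\}$$
are convex and disjoint. Choose translates $p_+,p_-\in\mathcal N_{r/4}$ of $F_0$ with $T(p_+)>0>T(p_-)$.

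By A3, $p_\pm+v\in\mathcal C_\pm$ for all nonnegative $v\in V$ of small norm. Splitting a general $v$ into its positive and negative parts shows that $p_+-p_-$ is interior to $\mathcal C_+-\mathcal C_-$. This convex set omits zero. The Hahn–Banach theorem therefore gives a nonzero $\psi\in L^\infty$ with
$$\textstyle\int\psi f\ge0\ \text{ on }\mathcal C_+,\qquad\int\psi f\le0\ \text{ on }\mathcal C_-. \tag{A.2}$$
Both inequalities are strict at $p_\pm$. This is because $p_\pm+uv\in\mathcal C_\pm$ for every compactly supported continuous $v$ and all small $u$ of either sign. Hence some $z$ on the segment $[p_-,p_+]$ has $\int\psi z=0$.

For $a$ close to one, dilation by $a$ maps $\mathcal N_{r/2}$ into $\mathcal N_r$ and preserves the sign of $T$. So $\psi_a(y)=\psi(ay)$ also satisfies (A.2) on positive multiples of $\mathcal N_{r/2}$.

Let $v$ be continuous and compactly supported, with $\int\psi v>0$. For small $u>0$, (A.2) forces $z+uv\in\mathcal C_+$ and $z-uv\in\mathcal C_-$. Thus $\int\psi_a(z+uv)\ge0\ge\int\psi_a(z-uv)$, and so $\int\psi_av\ge0$. It follows that $\psi_a$ is a nonnegative multiple of $\psi$. The two functions have the same $L^\infty$ norm, so $\psi_a=\psi$.

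By iteration this holds for all $a>0$. Hence $\psi$ is almost everywhere constant on each half-line. The strict inequalities at $p_\pm$ show that, up to a positive factor, $\psi=\tau-\mathbb I_{(-\infty,0]}$ with $0<\tau<1$.

Finally, let $F$ be close to $F_0$. For $t$ close to $T(F)$, the translate $F(\cdot+t)$ lies in $\mathcal N_r$. Then (A.2) gives $F(T(F))\le\tau\le F(t)$ for such $t>T(F)$. Therefore $F(T(F))=\tau$. □

**Proof of Theorem 4.1.** *(ii) implies (i).* Cover $S$ by finitely many balls $B(x_j,h)$ with $x_j\in S$. Each has positive mass. The set
$$\{F\in\mathcal K:|T(F)-g(x_j)|\le Lh^\beta\}$$
is compact, and it is convex by betweenness. So it contains the law of $Y$ given $X\in B(x_j,h)$, which is a mixture of its elements.

Evaluate $T$ at a point of $\mathcal K$ nearest, in Kolmogorov norm, to the empirical distribution of the responses in this ball. The two norms induce the same topology on the compact set $\mathcal K$, so $T$ is uniformly continuous there for $\|\cdot\|_\infty$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the error on $S$ is at most $3Lh^\beta$ with probability tending to one, uniformly over the class. Let $h\to0$ slowly.

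*(i) implies (ii).* Suppose that (A.1) holds, and let $\mathcal K$ be that segment. We use a standard random assignment, as in Barber (2020). Partition $\mathcal H$ into finitely many Borel sets of mass at most $\eta$. On the $j$th set put $F_x=G_{\xi_j}$, where the $\xi_j$ are independent Bernoulli$(\lambda_0)$ variables. Every such kernel has $g\equiv\theta_0$.

With probability at least $1-n^2\eta$, the covariates fall in distinct sets. The responses are then independent with law $G_{\lambda_0}$, exactly as under the constant kernel $G_{\lambda_0}$, for which $g\equiv\theta_1$. Since $\eta$ is arbitrary, Le Cam's two-point bound gives an error of at least $|\theta_1-\theta_0|/2$ with worst-case probability at least $1/2$.

*(ii) and (iii) are equivalent under A4.* By Lemma A.1, (ii) makes $F\mapsto F(T(F))$ locally constant on the connected set $\mathcal D$. This gives (iii). Conversely, the sets $\{F:F(\theta)=\tau\}$ are convex. □

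**Proof of Theorem 4.2.** By Lemma A.1, segments satisfying (A.1) exist arbitrarily close to $F_0$. Let $G_\lambda^\circ$ be the translate of $G_\lambda$ at which $T$ equals $\theta_0$. This is a continuous curve from $G_0$ to $G_1$. It lies in $\mathcal N$ if the segment is close enough to $F_0$.

In the random assignment above, choose closed subsets of the cells with total mass at least $1-\eta$. Let $\lambda:\mathcal H\to[0,1]$ be continuous and equal to $\xi_j$ on the $j$th subset. The kernel $G^\circ_{\lambda(x)}$ is continuous and has $g\equiv\theta_0$. The exceptional probability increases by at most $n\eta$, so the same conclusion follows. □

**Lemma A.2.** *Under A4 and A5, let $f$ be a finite mixture of Cauchy location-scale densities and let $v$ be a difference of two such mixtures. Then $f+sv-rf'$, for small $s,r$, is a regular plane.*

**Proof.** Such mixtures are comparable to $(1+y^2)^{-1}$, and each of their derivatives is bounded by a multiple of this function. The ratio conditions follow, and A5 makes $t$ Lipschitz. Taylor's formula gives
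$$\|f_{s,r}(\cdot-u)-f_{s,r+u}\|_f\le C|u|\,(|s|+|r|+|u|).$$
By A4 and A5, $|t(s,r+u)-t(s,r)-u|\le|u|/2$ when all the parameters are small. □

**Proof of Theorem 4.3(b).** By Lemma A.1, betweenness fails on a segment in any given ball around $F_0$. This failure is an open condition on the endpoints, and finite Cauchy mixtures are dense in $\mathcal D$. We may therefore take such mixtures $p_0,p_1$ as endpoints.

Suppose that the maximum of $T$ on the segment exceeds both endpoint values; the case of a minimum is symmetric. Let $f$ be the maximizer closest to $p_0$, and apply Lemma A.2 with $v=p_1-p_0$.

We have $t(s,0)\le t(0,0)$, with strict inequality for $s<0$. The level curve through the origin is thus the graph of a nonnegative function of $s$ that vanishes at zero and is positive for $s<0$. Such a function is not affine near zero. □

**Proof of Theorem 4.3(a).** Subtract $t(0,0)$ from $T$. Near the origin, $t(s,r)=\theta$ has a unique solution $r=R(s,\theta)$, which is Lipschitz in $(s,\theta)$.

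Given $h$ and $\epsilon$, choose $M\asymp h^{-\kappa}$ points $x_l$ at mutual distance at least $3h$. Put $g_0=0$ and
$$g_l(x)=\epsilon\,(1-d(x,x_l)/h)_+ .$$
These functions are $\epsilon$ apart and have $\beta$-Hölder constant at most $\epsilon h^{-\beta}$. We construct priors on kernels with regression function $g_l$, and let $P_l$ be the resulting law of the sample. Fano's inequality (Tsybakov, 2009, Chapter 2) bounds the worst-case probability of an error of at least $\epsilon/2$ from below by
$$1-\frac{\max_l\mathrm{KL}(P_l,P_0)+\log2}{\log M}.$$
In both steps below $\log M\asymp\log n$. It therefore suffices to make the divergences at most a small multiple of $\log n$.

*Step 1: the rate $r_n$.* Take $h=r_n^{1/\beta}$, $\epsilon=c_1r_n$ and the kernels $f_{0,R(0,g_l(x))}$. For small $c_1$ they belong to the class, because $\gamma\le\beta$ and $S$ is bounded. Their divergences are at most $Cnh^\kappa\epsilon^2=Cc_1^2\log n$.

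*Step 2: the rate $\epsilon_n$ when $\epsilon_n>r_n$.* In this case
$$n\epsilon_n^{\kappa/(2\gamma)}<1,\qquad n^2\epsilon_n^{D+\kappa/(2\gamma)}=\log n .$$

*Curvature.* The function $R(\cdot,0)$ differs from its chord on a small interval, say from above. After subtracting the chord and adding a small positive multiple of $s^2$, it has an interior maximum at some $s_0$. Move the origin to the corresponding point of the level curve. For all small $a>0$,
$$|R(a,0)+R(-a,0)-2R(0,0)|\ge ca^2. \tag{A.3}$$
With small constants $c_2,c_3,c_4$, put
$$h=\epsilon_n^{1/\beta},\qquad\delta=c_2\epsilon_n^{1/(2\gamma)},\qquad a=c_3\delta^\gamma,\qquad\epsilon=c_4a^2.$$
Then $\epsilon\asymp\epsilon_n$, $n\delta^\kappa\le c_2^\kappa$ and $\delta\le h$.

*A field with uniform marginals.* Let $\{z_j\}$ be a maximal $\delta$-separated set, and put $\varphi_j(x)=1\wedge(2-d(x,z_j)/\delta)_+$. For independent $U_j$, uniform on $[0,8]$, define
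$$\Theta(x)=\sum_jU_j\varphi_j(x)\pmod 8 .$$
At each $x$ some $\varphi_j$ equals one, so $\Theta(x)$ is uniform on the circle $\mathbb R/8\mathbb Z$. By (1) the supports have bounded overlap, so $\Theta$ is $C/\delta$-Lipschitz. Its restrictions to sets at mutual distance at least $4\delta$ are independent.

*Matching the means.* Represent the circle by $[-4,4]$. For $\pi\in[0,2]$ define the Lipschitz function
$$\zeta(u,\pi)=\operatorname{sgn}(u)\min\{|u|,\,1,\,(2+\pi-|u|)_+\}.$$
Then $\mathbb E\zeta(\Theta(x),\pi)=0$. Increasing $\pi$ only transfers mass from $0$ to $\pm1$. Hence
$$\mathbb E\,R(a\zeta(\Theta(x),\pi),\theta)=m(\theta)+(\pi-1)\Gamma(\theta),\qquad\Gamma(\theta)=\tfrac18\{R(a,\theta)+R(-a,\theta)-2R(0,\theta)\},$$
where $m$ and $\Gamma$ are $C$-Lipschitz. By (A.3), $|\Gamma|\ge ca^2$ on $[0,\epsilon]$ if $c_4$ is small. On this interval,
$$\pi(\theta)=1+\frac{m(0)-m(\theta)}{\Gamma(\theta)}$$
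takes values in $[0,2]$ and is $C/a^2$-Lipschitz.

Under the $l$th prior, set $s(x)=a\zeta(\Theta(x),\pi(g_l(x)))$ and
$$f_x=f_{s(x),\,R(s(x),g_l(x))}.$$
Then $T(f_x)=g_l(x)$ exactly. Moreover,
$$\|f_x-f_{x'}\|_1\le Ca\{1\wedge d(x,x')/\delta\}\le Cc_3\,d(x,x')^\gamma,$$
so the kernel belongs to the class when the constants are small. For every $x$ and $l$, its prior mean is the same density $\bar f=f_{0,m(0)}$. Also $|f_x/\bar f-1|\le Ca$.

*The divergence.* Condition on the covariates, and join two of them if their distance is below $4\delta$. The responses in different components of this graph are independent. For a component of size $k$, their density relative to $\bar f^{\otimes k}$ is
$$\ell_l=\mathbb E\prod_{i=1}^k(1+u_i),\qquad\mathbb Eu_i=0,\quad|u_i|\le Ca\le1/2 .$$
Thus $|\ell_l-1|\le C2^ka^2$ and $\ell_0\ge2^{-k}$. Bounding by the $\chi^2$ divergence, the component contributes at most $C8^ka^4$. It contributes nothing if $k=1$ or if it misses $B(x_l,h)$.

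By counting rooted spanning trees, the expected number of components of size $k$ that meet this ball is at most
$$\binom nk k^{k-1}\,Ch^\kappa(C\delta^\kappa)^{k-1}\le Cnh^\kappa(C'n\delta^\kappa)^{k-1}.$$
For small $c_2$ the sum over $k\ge2$ converges geometrically. Therefore
$$\mathrm{KL}(P_l,P_0)\le Cn^2h^\kappa\delta^\kappa a^4\le Cc_3^4\log n .$$
Taking $c_3$ small completes the proof. □

**Lemma A.3.** *Under A2, the nested partitions of Section 3 exist and can be built from $(S,d)$ alone.*

**Proof.** At the finest scale $r$, use the Voronoi cells of a maximal $r$-separated set. Suppose that the current cells have diameter at most $b$, a constant multiple of their scale, and let $r'$ be the next scale. If $r'\le4b$, keep the partition.

Otherwise, choose one point in each cell. Merge the cells whose chosen points lie in the same Voronoi cell of a maximal $r'$-separated set. Each new cell contains an open ball of radius $r'/4$ and has diameter at most $3r'$. There are only five scales, so (1) gives the required mass bounds. □

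**Proof of Theorem 4.4.** For a cell $Q$, write $\mu_Q=\mu(\cdot\mid Q)$ and $\bar F_Q=\int F_x\,d\mu_Q$. Outside an exponentially unlikely event, samples I and II agree with independent Poisson samples. Their counts in disjoint cells are independent. Given the counts, the responses in $Q$ are independent with law $\bar F_Q$.

There are polynomially many cells. Each concentration bound below can therefore be made simultaneous over the cells, with failure probability $o(n^{-2})$, by increasing its constant.

*(a)* A window $A$ contains at least $c\epsilon^{-2}\log n$ points, by Chernoff's inequality. For $x\in A$ and a large constant $M$,
$$\bar F_A(g(x)+M\epsilon)\ge\tau+c(M-C)\epsilon,\qquad\bar F_A(g(x)-M\epsilon)\le\tau-c(M-C)\epsilon .$$
Apply Hoeffding's inequality at one point of each window, and use that $g$ varies by at most $C\epsilon$ there.

*(b)* The expected number of pairs in a window has order $nh^\kappa\cdot n\delta_2^\kappa=\epsilon^{-2}\log n$. Put $W_t[F,G]=\iint\mathbb I\{y+y'\le2t\}\,dF\,dG$. By bilinearity,
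$$\int W_t[F_x,F_x]\,d\mu_Q-W_t[\bar F_Q,\bar F_Q]=\int W_t[F_x-\bar F_Q,F_x-\bar F_Q]\,d\mu_Q=O(\delta_2^{2\gamma})=O(\epsilon).$$
So the distribution function of each pair average satisfies the inequalities in (a) with $\tau=1/2$. Conclude in the same way.

*The pilot.* Chernoff's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality give $\sup_x\|G_x-F_x\|_\infty\le C\rho$. We condition on such a pilot. For large $n$, the pilots and the cell mixtures lie in $\mathcal U$. Comparing exponents gives
$$\delta_1^\gamma\le\rho,\qquad\rho^4\le\epsilon_n. \tag{A.4}$$

*(c)* For a $\delta_k$-cell, $\mathbb P(N_Q\ge k)\asymp(n\delta_k^\kappa)^k$. Put
$$N_k=nh^\kappa(n\delta_k^\kappa)^{k-1}\ge\epsilon^{-2}\log n .$$
The terms of the $k$th sum in (3) are independent and bounded by $C/N_k$, and their total variance is at most $C/N_k$. By Bernstein's inequality, (3) is within $C\epsilon$ of its mean.

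In that mean, a $\delta_k$-cell contributes $T_k^G[\bar F_Q-G,\dots,\bar F_Q-G]$ with weight $\mu_A(Q)$. Compare this with $\int T_k^G[F_x-G,\dots,F_x-G]\,d\mu_Q$. Terms linear in $F_x-\bar F_Q$ integrate to zero. The difference is therefore zero for $k=1$, and $O(\delta_2^{2\gamma})=O(\epsilon)$ for $k=2$. For $k=3$, by (A.4), it is
$$O(\rho\,\delta_3^{2\gamma})=O(\rho\,\delta_1^\gamma\delta_2^\gamma)=O(\rho^2\epsilon^{1/2})=O(\epsilon).$$
By (2) and (A.4), the mean of (3) is $\int g\,d\mu_A+O(\epsilon)$. Since $g$ varies by at most $C\epsilon$ on $A$, the claim follows.

*(d)* A $\delta_3$-cell is active with probability of order $(n\delta_3^\kappa)(n\delta_2^\kappa)(n\delta_3^\kappa)^3$. By Chernoff's inequality, the number of active cells in a window is at least a constant times
$$nh^\kappa(n\delta_2^\kappa)(n\delta_3^\kappa)^3=\epsilon^{-2}\log n .$$
Let $Q'$ be active, with selected subcell $Q$. Put $U=\bar F_Q-G$ and $V=\bar F_{Q'}-G$. Given the counts, the last three terms of (4) have mean
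$$T_3^G[U,U,U]-T_3^G[U-V,U-V,U-V].$$
Hence $Z$ has conditional mean $T(\bar F_Q)+O(\rho^4+\delta_3^{3\gamma})$. Expanding (2) around $\bar F_Q$ and integrating gives $T(\bar F_Q)=\int g\,d\mu_Q+O(\delta_2^{2\gamma})$.

The variables $Z$ are thus bounded and conditionally independent, and their means are within $C\epsilon$ of every value of $g$ on $A$. Hoeffding's inequality finishes the proof. □

**Proof of Corollary 4.5.** For a quantile or the Hodges–Lehmann functional, any regular plane lies in $\mathcal K_c$ for small $c$. The first assertion follows from Lemma A.2, Section 4.3(i) and Theorems 4.3 and 4.4.

By (2), a smooth functional is Lipschitz on $\mathcal K$. A quantile is not Lipschitz on any neighbourhood in $\mathcal D$, because the density at the quantile can be made arbitrarily small within that neighbourhood. So $T$ is not a quantile near $F_0$, and the same two theorems apply. □

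**Proof of Theorem 4.6.** Put $\epsilon=c_1n^{-3/(D+5\kappa/(6\gamma))}$, $a=M\epsilon^{1/3}$ and $b=M\epsilon^{1/2}$. The constant $M$ is large, and $c_1$ is chosen small at the end. Subtract $t(0,0)$ from $T$. We build two priors, indexed by $H\in\{0,1\}$, under which $g=H\epsilon$ on one window.

*Step 1: an inequality for quadratics.* Let $\Xi=\{-2,\dots,2\}^2$. Write a polynomial of degree at most two as
$$P(s,r)=P_0(s)+r\{p_1+l(s)\}+p_2r^2,$$
with $l$ linear. On the level surface,
$$P(s,R(s,0))=(P_0+p_1R_2)+(p_1R_3+lR_2)+p_2R_2^2+O\big((|p_1|+|l|)|s|^4+|p_2||s|^5\big).$$
At a cubic point the map $(p_1,l)\mapsto p_1R_3+lR_2$ is injective. Also, the maximum over $\Xi$ is a norm on polynomials of degree at most four. For small $a$, therefore,
$$\max_{\xi\in\Xi}|P(a\xi,R(a\xi,0))|\ge c\{a^3(|p_1|+|l|)+a^4|p_2|\}.$$
Consequently, for $|s|\le Ca$ and $|r|\le Ca^2$,
$$|\partial_rP(s,r)|\le Ca^{-3}\max_{\xi\in\Xi}|P(a\xi,R(a\xi,0))|. \tag{A.5}$$

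*Step 2: matching moments.* Choose a unit vector $e$ with $R_2(e)\ne0$. For $\xi\in\Xi$ and $j\in\{-1,0,1\}$, put
$$s_{\xi j}=a\xi+jbe,\qquad f^H_{\xi j}=f_{s_{\xi j},\,R(s_{\xi j},H\epsilon)}.$$
Then $T(f^H_{\xi j})=H\epsilon$.

The second difference of $R(s_{\xi j},\epsilon)$ in $j$ is $b^2\{2R_2(e)+o(1)\}$, whereas changing $H$ moves $R$ by $O(\epsilon)$. So there are probability vectors $\pi^H_{\xi j}=1/3+O(M^{-2})$, symmetric in $j$, such that
$$\sum_j\pi^H_{\xi j}f^H_{\xi j}=\bar f_\xi\quad\text{for both }H. \tag{A.6}$$
Moreover, $\|\bar f_\xi-f^0_{\xi0}\|_f\le Cb^2$.

Next, by (A.5) and the Hahn–Banach theorem, there are numbers $\omega_\xi$ with $\sum_\xi|\omega_\xi|\le C\epsilon a^{-3}=CM^{-3}$ such that, for every quadratic $P$,
$$\sum_\xi\omega_\xi P(a\xi,R(a\xi,0))=\frac54\sum_{\xi,j}\big\{P(s_{\xi j},R(s_{\xi j},\epsilon))-P(s_{\xi j},R(s_{\xi j},0))\big\}. \tag{A.7}$$
Put $m^1_{\xi j}=5/4$ and $m^0_{\xi j}=5/4+\omega_\xi\mathbb I\{j=0\}$. Since $f_{s,r}(y)f_{s,r}(y')$ is quadratic in $(s,r)$,
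$$\sum_{\xi,j}m^H_{\xi j}\,f^H_{\xi j}\otimes f^H_{\xi j}\quad\text{does not depend on }H. \tag{A.8}$$

*Step 3: the priors.* Fixing the first $k$ signs defines a cylinder of size $\delta=2^{-k/\kappa}$. It has $\mu_0$-mass $\delta^\kappa$ and is at distance at least $\delta$ from its complement. Take a cylinder $A$ of size $h\asymp\epsilon^{1/\beta}$. Divide it into coarse cylinders of size $\delta_c\asymp\epsilon^{1/(3\gamma)}$, and divide these into fine cylinders of size $\delta_f\asymp\epsilon^{1/(2\gamma)}$.

Put $u_c=n\delta_c^\kappa$ and $u_f=n\delta_f^\kappa$. Because $\gamma<\gamma^*/3$, the sizes are correctly ordered and $u_c$ tends to zero polynomially.

For one coarse cylinder, define a law $\Pi_H$ as follows. Draw $\xi$ uniformly from $\Xi$. Independently in each fine cylinder, draw a uniform $j$ and a fair sign. On that fine cylinder set
$$f_x=f^H_{\xi j},\qquad p(x)=3\pi^H_{\xi j}\pm\{m^H_{\xi j}-(3\pi^H_{\xi j})^2\}^{1/2}.$$
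Fix $M$ large enough that $p\in[1/3,2]$. The prior makes the coarse cylinders independent. In each one it has density proportional to $\exp(4n\int p\,d\mu_0)$ with respect to $\Pi_H$, the integral being over that cylinder. Outside $A$, set $f_x=f$ and $p=1$.

Then $g=H\epsilon\mathbb I_A$. The kernel is constant on fine cylinders, varies by $O(b)$ within a coarse cylinder, and varies by $O(a)$ overall. It belongs to $\mathcal P_{\beta,\gamma}(\mathcal K)$ if the constants in the three sizes are large enough. The design proportional to $p\mu_0$ has density in $[1/6,6]$.

Observe a Poisson process with intensity $4n\,p(x)f_x(y)\,\mu_0(dx)\,dy$. With probability tending to one it supplies $n$ observations from this model. It is therefore enough to make its two mixture laws close in Hellinger distance.

*Step 4: the distance.* On a coarse cylinder, take as reference the Poisson process with $p=1$ and $f_x=f$. The exponential factor in the prior cancels the one in the Poisson likelihood. The mixture density is thus $\ell_H/Z_H$, where for a configuration of $k$ points
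$$\ell_H=\mathbb E_{\Pi_H}\prod_{i=1}^k\frac{p(x_i)f_{x_i}(y_i)}{f(y_i)},\qquad Z_H=\mathbb E_{\Pi_H}e^{4n\int(p-1)d\mu_0}\ge1 .$$
The last inequality is Jensen's. The squared Hellinger distance is at most $4\,\mathbb E_{\rm ref}(\sqrt{\ell_1}-\sqrt{\ell_0})^2$, and $C^{-k}\le\ell_H\le C^k$. There are four kinds of configuration.

1. If the points lie in distinct fine cylinders, then $\ell_1=\ell_0$ by (A.6).

2. If there are just two points and they share a fine cylinder, then $\ell_1=\ell_0$ by (A.8).

3. Suppose that $k\ge3$ and exactly one pair shares a fine cylinder. In $\ell_1-\ell_0$, replace $f^1_{\xi j}$ by $f^0_{\xi j}$ and $\bar f_\xi$ by $f^0_{\xi0}$. This costs at most $C^k\epsilon$. What remains is a constant multiple of $\sum_\xi\omega_\xi\Phi(a\xi)$, where
$$\Phi(s)=\prod_i f_{s,R(s,0)}(y_i)/f(y_i).$$
By (A.7), the weights $\omega_\xi$ annihilate quadratic polynomials in $s$. Taylor's formula bounds the sum by $C^ka^3$. Hence $|\ell_1-\ell_0|\le C^k\epsilon$. These configurations have reference probability at most $Cu_c^2u_f$.

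4. Any other configuration has three points in one fine cylinder, or two fine cylinders with two points each. These have reference probability at most $Cu_cu_f^2$.

Weighting by $C^k$ multiplies the Poisson intensity by a constant and introduces a factor $e^{Cu_c}$. It therefore preserves these probability bounds. There are $nh^\kappa/u_c$ independent coarse cylinders, so the total squared Hellinger distance is at most
$$Cnh^\kappa(u_cu_f\epsilon^2+u_f^2)\le Cn^3\epsilon^{D+5\kappa/(6\gamma)}+Ch^\kappa u_c^3 .$$
The first term is small for small $c_1$, and the second tends to zero. Le Cam's two-point bound gives the stated lower bound. It is polynomially slower than $\epsilon_n$, because $n^2\epsilon^{D+\kappa/(2\gamma)}\asymp1/u_c$.

*Step 5: trimmed means.* Let $F\in\mathcal D$. There is an interval on which $J\circ F$, $J'\circ F$ and $J''\circ F$ do not vanish. In it choose smooth functions $V_1,V_2,W$ with disjoint compact supports such that $\int J(F)W\ne0$ and, for $i=1,2$,
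$$\textstyle\int J(F)V_i=0,\qquad\int J'(F)V_i^2\ne0,\qquad\int J''(F)V_i^3\ne0 .$$
For each $V_i$, a tall narrow positive bump balanced by a fixed negative bump will do.

Take $v_i=V_i'$ and $w=W'$. By (5), $t(s,r)$ is a sum of smooth functions of $s_1$, $s_2$ and $r$ separately. Hence $R_2=a_1s_1^2+a_2s_2^2$ and $R_3=b_1s_1^3+b_2s_2^3$, with all four coefficients nonzero. The product of $R_2$ with a nonzero linear form has a mixed term, so $R_2$ does not divide $R_3$. □

## References

Aronow, P.M., Lopatto, P., 2026. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Barber, R.F., 2020. Is distribution-free inference possible for binary regression? Electron. J. Stat. 14, 3487–3524.

Bellini, F., Bignozzi, V., 2015. On elicitable risk measures. Quant. Finance 15, 725–733.

Birgé, L., Massart, P., 1995. Estimation of integral functionals of a density. Ann. Statist. 23, 11–29.

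Boente, G., Fraiman, R., 1989. Robust nonparametric regression estimation for dependent observations. Ann. Statist. 17, 1242–1256.

Boente, G., Vahnovan, A., 2015. Strong convergence of robust equivariant nonparametric functional regression estimators. Statist. Probab. Lett. 100, 1–11.

Chaudhuri, P., 1991. Nonparametric estimates of regression quantiles and their local Bahadur representation. Ann. Statist. 19, 760–777.

Dobriban, E., Mukherjee, R., Robins, J.M., Wang, Z., 2026. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Ferraty, F., Vieu, P., 2006. Nonparametric Functional Data Analysis: Theory and Practice. Springer, New York.

Frongillo, R., Mehta, N.A., Morgan, T., Waggoner, B., 2019. Multi-observation regression. In: Proc. 22nd International Conference on Artificial Intelligence and Statistics.

Gneiting, T., 2011. Making and evaluating point forecasts. J. Amer. Statist. Assoc. 106, 746–762.

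Kennedy, E.H., Balakrishnan, S., Robins, J.M., Wasserman, L., 2024. Minimax rates for heterogeneous causal effect estimation. Ann. Statist. 52, 793–816.

Kerkyacharian, G., Picard, D., 1996. Estimating nonquadratic functionals of a density using Haar wavelets. Ann. Statist. 24, 485–507.

Noarov, G., Roth, A., 2023. The statistical scope of multicalibration. In: Proc. 40th International Conference on Machine Learning.

Robins, J., Li, L., Tchetgen, E., van der Vaart, A., 2008. Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections 2, 335–421.

Shen, Y., Gao, C., Witten, D., Han, F., 2020. Optimal estimation of variance in nonparametric regression with random design. Ann. Statist. 48, 3589–3618.

Steinwart, I., Pasin, C., Williamson, R., Zhang, S., 2014. Elicitation and identification of properties. In: Proc. 27th Conference on Learning Theory, pp. 482–526.

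Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer, New York.

Weber, S., 2006. Distribution-invariant risk measures, information, and dynamic consistency. Math. Finance 16, 419–441.
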